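# The Cost of Noise in Interactive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study pool-based learning with arbitrary queries and query costs, when the best concept in a class of VC-dimension $d$ has error rate at most a known $\eta$. Suppose that any $\lceil d/\epsilon\rceil$ examples can be labeled at cost $R$ in the absence of noise, and let $k=1+\eta/\epsilon$. I show that a randomized, improper, computationally unbounded learner achieves excess error $\epsilon$ at cost $\tilde O\big(R(\sqrt d\,k+k^2)\big)$, whatever the queries are. I then construct a class and cost function for which this is optimal up to logarithmic factors, provided $10^5\epsilon\le\eta\le 1/(2\sqrt d)$ and the failure probability is at most $1/4$. In the same range, I determine the best possible agnostic bound in terms of Hanneke's General Identification Cost, again up to logarithmic factors. The upper bound obtains the square root from hypergraph containers, and the lower bound obtains it from the birthday paradox.

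## 1 Introduction

A question that is very informative about clean data can be useless about noisy data. A teacher might readily supply a rule that explains a thousand examples, and have nothing to say once one of them is mislabeled. How much of the value of such questions survives the noise?

Hanneke [1] introduced a framework in which every query is available at some known cost. He bounded the cost of PAC learning in two steps: it suffices to label a pool of about $d/\epsilon$ examples, and labeling it costs at most $\tilde O(d)$ times the General Identification Cost. Both steps assume that the target belongs to the concept space. The first open problem he lists is to remove this assumption.

In this paper, I determine how far those bounds extend. A passive agnostic learner uses a sample containing about $d\eta^2/\epsilon^2$ noisy labels, and one might expect to run the noise-free learner once for each of them. In fact, about
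$$\sqrt d\,(1+\eta/\epsilon)+(1+\eta/\epsilon)^2$$
runs suffice, if the output may lie outside the concept space and a bound $\eta$ on the noise is known. For $10^5\epsilon\le\eta\le1/(2\sqrt d)$, this many can be necessary.

Section 2 defines the setting, summarizes the results and describes related work. Section 3 derives the upper bound. Its main step is to find large sets of examples that the concept space can fit *even though they contain noise*. Section 4 constructs the example that gives the lower bound.

## 2 Pool-Based Agnostic Learning

I use the notation of [1]. There is a concept space $\mathcal C$ on $\mathcal X$, of VC-dimension $1\le d<\infty$, satisfying the usual measurability conditions. A *query* assigns a nonempty set of valid answers to every $f:\mathcal X\to\{0,1\}$. The teacher may return any answer that is valid for the target.

A *sample-based cost function* $c$ gives each query a positive cost $c_{\mathcal U}$ for each pool $\mathcal U$. The valid answers to a query of finite cost depend only on $f(\mathcal U)$, and enlarging the pool never raises a cost.

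Let $\mathcal C[\mathcal U]$ contain one concept for each labeling of $\mathcal U$ that $\mathcal C$ realizes. For a finite class $V$, $\mathit{CostComplexity}(V,c)$ is the optimal worst-case cost of identifying a target in $V$. The *General Identification Cost* $GIC(V,c)$ is the infimum of those $t$ such that, for every assignment of answers to queries, some queries of total cost at most $t$ leave at most one member of $V$ consistent. Also, $GIC(\mathcal C,c,n)=\sup_{\mathcal U\in\mathcal X^n}GIC(\mathcal C[\mathcal U],c_{\mathcal U})$. By Lemma 2.1 and Theorem 2.1 of [1], $GIC$ is monotone in $V$, and
$$GIC(V,c)\le \mathit{CostComplexity}(V,c)\le GIC(V,c)\log_2|V|. \tag{1}$$

**Definition 2.1.** *For $\epsilon,\delta\in(0,\frac12]$ and $\eta\in[0,\frac12]$, define $\mathit{AgnosticCost}(\mathcal C,c,\eta,\epsilon,\delta)$ as the infimum $t$ for which there are a pool size $m$ and a randomized algorithm with the following properties. The algorithm never pays more than $t$. For every distribution $\mathcal D$ and every measurable $f:\mathcal X\to\{0,1\}$ with $\inf_{h\in\mathcal C}\mathit{error}_{\mathcal D}(h,f)\le\eta$, given $\mathcal U\sim\mathcal D^m$, it outputs a classifier $\hat h$, not necessarily in $\mathcal C$, such that with probability at least $1-\delta$,*
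$$\mathit{error}_{\mathcal D}(\hat h,f)\le\inf_{h\in\mathcal C}\mathit{error}_{\mathcal D}(h,f)+\epsilon .$$

The bounds involve $k=1+\eta/\epsilon$ and three noise-free quantities:
$$\mu=GIC(\mathcal C,c,1),\qquad G=GIC\big(\mathcal C,c,\lceil\tfrac1{\eta+\epsilon}\rceil\big),\qquad R=\sup_{\mathcal U\in\mathcal X^{\lceil d/\epsilon\rceil}}\mathit{CostComplexity}(\mathcal C[\mathcal U],c_{\mathcal U}).$$
By (1), $\mu$ is the worst-case cost of one label. Monotonicity, and labeling points one at a time, give
$$\mu\le G\le R,\qquad G\le 2\mu/\eta. \tag{2}$$

The main result is that
$$\mathit{AgnosticCost}(\mathcal C,c,\eta,\epsilon,\delta)\le\tilde O\Big(k\min\{dG,\ \sqrt d\,R\}+k^2\min\{d\mu,\ R\}\Big),$$
where $\tilde O$ hides a fixed power of $\log\frac d{\epsilon\delta}$. For $10^5\epsilon\le\eta\le1/(2\sqrt d)$ and $\delta\le\frac14$, an example matches this bound, apart from the logarithms, for all values of the three costs allowed by (2).

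### 2.1 Related Work

Earlier agnostic results concern particular query types. For uniform-cost membership queries, Hanneke [2] proved a bound of roughly $dk^2$ times an extended teaching dimension. He recently obtained the optimal leading term, of order $d\eta^2/\epsilon^2$, with other complexity measures confined to an additive term [3]. Balcan and Hanneke [4] showed that about $d\eta^2/\epsilon^2$ class-conditional queries are necessary and sufficient when $\eta\ge2\epsilon$. Hopkins et al. [5] give general reductions from agnostic to realizable learning, but these control sample size rather than query cost. I know of no earlier agnostic bound for arbitrary sample-based costs.

Several ingredients below are borrowed. Subsamples small enough to avoid noise appear in [2, 4]. Isolating a small region and treating it separately is a central idea of [3]. Lemma 3.1 uses weight doubling in the manner of Clarkson [6] and of Helmbold, Littlestone and Long [7]. The $k^2$ part of the lower bound adapts the biased-coin argument of [8, 9] and the query simulation of [4]. The terms involving $R$, especially the factor $\sqrt d$, are the main novelty.

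I also use the following consequence of Theorem B of Campos and Samotij [10]. Here $Y_p$ retains each element of $Y$ independently with probability $p$.

**Container Theorem [10].** *Let $\mathcal I$ be a family of subsets of a finite set $W$, closed under taking subsets, and let $0<p\le\gamma<1$. There is a family of at most $(|W|+1)^{p|W|/\gamma}$ sets $Y\subseteq W$ such that each member of $\mathcal I$ lies in one of them, and each satisfies $\Pr\{Y_p\in\mathcal I\}\ge(1-p)^{\gamma|W|}$.*

## 3 Cost Complexity Upper Bounds

Let $\ell=\lceil C\log m\rceil$ for a large universal constant $C$. Take the pool size $m$ to be a sufficiently large polynomial in $d/(\epsilon\delta)$; in particular, $\epsilon m\ge d\ell^{20}$. I identify the pool with its $m$ indices, called *points*. "With high probability" means with probability at least $1-m^{-5}$, and fewer than $m^2$ such events are needed.

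A *sample of $W$ at rate $\theta$* contains an independent $\mathrm{Poisson}(\theta)$ number of copies of each point of $W$.

Let $h^*\in\mathcal C$ make the fewest mistakes on the pool. The learner holds a reference concept $g\in\mathcal C$. Define
$$E=\{x:f(x)\ne g(x)\},\qquad A_h=\{x:h(x)\ne g(x)\},\qquad A^*=A_{h^*}.$$
The *sign* of $x$ is $1$ if $x\in E$, and $0$ otherwise. Write $S^f$ for the set $S$ with its true signs. A set of signed points $(x,s)$ is *feasible* if some $h\in\mathcal C$ has $s=\mathbb 1[x\in A_h]$ for all of them.

A *call* on $S$ splits $S$ into chunks of at most $\lceil d/\epsilon\rceil$ points and runs a noise-free exact learner on each. A run is stopped, with arbitrary output, if the answers contradict every concept. Each chunk costs at most $2R$. Because costs are sample-based, the call returns the true signs whenever $S^f$ is feasible. Otherwise it may fail without warning. With high probability, every call below involves $\tilde O(d/\epsilon)$ points, and so costs $\tilde O(R)$.

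In Sections 3.1–3.3, the learner is given a set of points $\Omega$ and numbers $a\le b$ such that
$$|E\cup A^*|\le b,\qquad (\eta+\epsilon)m\le b\le m,\qquad a\ge\epsilon m/16,$$
and $\rho=b/a$ is a power of two. Put
$$A=A^*\cap\Omega,\qquad \mathcal A=\{A_h\cap\Omega: h\in\mathcal C,\ |A_h\cap\Omega|\le a\}.$$
The goal is to find $\tilde O(b)$ points that include all but $a/8$ points of $E\cap A$, provided $|A|\le a$.

### 3.1 Probes

A *probe* of $W\subseteq\Omega$ is a sample of $W$ at rate $1/b$. It *isolates* $x$ if it has exactly one element in $E\cup A$, counting multiplicity, and that element is $x\in E\cap A$. Each $x\in E\cap A\cap W$ is isolated with probability at least $1/(3b)$.

To *resolve* a probe is to output a point of $W$ or nothing, in such a way that the output is $x$ whenever the probe isolates $x$. There are three ways to do this.

1. If the true signs are known, output the element of sign $1$ when it is unique.
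2. Apply the same rule to the result of a call. An isolating probe is labeled according to $h^*$, so the call is correct.
3. Proceed as in a call, but use chunks of size $\lceil1/(\eta+\epsilon)\rceil$, and learn only among the realizable labelings that differ from $g$ on at most one example. The labeling of an isolating probe is among these. By (1), with high probability this costs $\tilde O(G)$.

**Lemma 3.1.** *Let $W\subseteq\Omega$, and let $\mathcal Y$ be a nonempty family of sets of size at most $z$. By resolving $s=\lceil\rho\ell^3\log_2(2|\mathcal Y|)\rceil$ probes, one can find $W'\subseteq W$ with $|W'|\le\rho\ell^3z$. If some member of $\mathcal Y$ contains $A\cap W$, then*
$$\mathbb E\,|(E\cap A\cap W)\setminus W'|\le 9a/\ell^3.$$

*Proof.* Let $p=1/(\rho\ell^3)$, and give each member of $\mathcal Y$ weight $1$. Before probe $t$, let $W_t$ consist of those $x\in W$ for which the sets containing $x$ hold at least a $p$ fraction of the weight. Then $|W_t|\le z/p$. If the probe's output is a point outside $W_t$, double the weight of every set containing it. This multiplies the total weight by at most $1+p$.

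Let $M$ count the times $t$ at which the probe isolates a point outside $W_t$. The set containing $A\cap W$ is doubled at each such time. So $2^M\le|\mathcal Y|(1+p)^s$, which gives $M\le3ps$. On the other hand,
$$\mathbb E M\ge\frac1{3b}\sum_{t=1}^s\mathbb E\,|(E\cap A\cap W)\setminus W_t|.$$
Output $W_t$ for a uniformly random $t$. The expected loss is at most $9bp=9a/\ell^3$. □

With $\mathcal Y=\mathcal A$, this uses $\tilde O(\rho d)$ probes, by Sauer's Lemma. To save a factor $\sqrt d$, I show that one can either resolve many probes per call, or use a much smaller family $\mathcal Y$.

### 3.2 Free Sets

Write $(P,N)$ for the signed set that gives sign $1$ to $P$ and sign $0$ to $N$.

**Definition 3.1.** *A nonempty $Y\subseteq\Omega$ is $r$-*free *if there is a* witness *$B\subseteq\Omega$, with $|B|\le a$, such that the following holds. If $P$ is a sample of $Y$ at rate $r/|Y|$, and $N$ is an independent sample of $Y\setminus B$ at rate $r/a$, then $(P,N)$ is feasible with probability at least $0.95$.*

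Freeness does not depend on $f$, so it can be checked without queries.

**Lemma 3.2.** *Let $r\ge1$ and $y\ge400r^2$. Suppose $W\subseteq\Omega$ has no $r$-free subset of size at least $y$. Then there is a family $\mathcal Y$ of sets of size less than $2y$, with $\log|\mathcal Y|=O(r^2\log^3m)$, such that for each $B\in\mathcal A$ some member of $\mathcal Y$ contains $B\cap W$.*

*Proof.* I show that if $|W|\ge2y$, there is such a covering family of $\exp(O(r^2\log^2m))$ subsets of $W$, each of size less than $|W|/2$. The hypothesis passes to subsets, so recursing to depth at most $\log_2m$ then proves the lemma.

Fix $B\in\mathcal A$, and let $N'$ be a sample of $W\setminus B$ at rate $r/a$. Call $P\subseteq W$ *fragile* if $|P|\le100r$ and $(P,N')$ is feasible with probability less than $0.99$. Choose an integer $q=O(r\log m)$ with $(m+1)^{100r}0.99^q\le\frac14$.

Let $N_0$ be a sample of $W$ at rate $qr/a$. Then $N_0\setminus B$ is a union of $q$ independent copies of $N'$. By a union bound and Markov's inequality, with probability at least $\frac12$ both of the following hold:

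- $(P,N_0\setminus B)$ is infeasible for every fragile $P$;
- $|N_0\cap B|\le4qr$.

In this case, say that $N_0$ *serves* $B$. By averaging, some $N_0$ serves at least half of any subfamily of $\mathcal A$. Hence $m+1$ fixed choices of $N_0$ serve all of $\mathcal A$. Associate with each $B$ the set $N=N_0\setminus B$, where $N_0$ serves $B$. At most $(m+1)^{1+4qr}$ different sets $N$ arise.

For each such $N$, apply the Container Theorem to
$$\mathcal I_N=\{P\subseteq W:(P,N)\text{ is feasible}\},\qquad p=1-e^{-2r/|W|},\qquad\gamma=\frac1{200r}.$$
We have $p\le\gamma$ because $|W|\ge400r^2$. This yields at most $(m+1)^{400r^2}$ containers $Y$, each with $\Pr\{Y_p\in\mathcal I_N\}\ge e^{-0.01}\ge0.99$.

If $N$ is associated with $B$, then $B\cap W\in\mathcal I_N$. Select a container $Y\supseteq B\cap W$, and suppose $|Y|\ge|W|/2$. A sample $P$ of $Y$ at rate $r/|Y|\le2r/|W|$ then lies in $\mathcal I_N$ and has size at most $100r$, with probability at least $0.98$. Such a $P$ is not fragile, so $(P,N')$ is feasible with probability at least $0.98\cdot0.99$. Thus $Y$ is $r$-free with witness $B$, and $|Y|\ge y$, a contradiction. The selected containers therefore form the required family. □

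### 3.3 Clean Sets

A free set can fit signs that are placed at random. The true signs are adversarial, so we need a property that refers to them.

**Definition 3.2.** *A set $W$ is $\theta$-*clean *if, for every $x\in W$ and for $S$ a sample of $W$ at rate $\theta$, the set $(S\cup\{x\})^f$ is feasible with probability at least $\frac34$.*

This property passes to subsets and to smaller rates.

**Lemma 3.3.** *If $W$ is $\theta$-clean, then with high probability all signs of a fresh sample of $W$ at rate $\tau\le1$ can be found with $\ell(\ell+\lceil\tau/\theta\rceil)$ calls.*

*Proof.* Assign the elements of the sample independently and uniformly to $\ell+\lceil\tau/\theta\rceil$ buckets, and make a call on each bucket. Do this $\ell$ times, and take a majority vote for each element.

Consider one element $x$. Since the sample is Poisson, the other elements still form a sample at rate $\tau$ (Mecke's formula). In each repetition, their buckets are independent samples at rate at most $\theta$. By Hoeffding's inequality, except with probability $\ell e^{-\Omega(\ell)}$, in every repetition at most a third of these buckets are infeasible together with $x$. Given this, the independent bucket choices of $x$ produce a wrong majority with probability $e^{-\Omega(\ell)}$. The expected number of elements is at most $m$, so a union bound completes the proof. □

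The next lemma turns a free set into a clean one by deleting a small fraction of it.

**Lemma 3.4.** *Let $T\ge100\ell$ be an integer and $r=\ell^3T$. Let $Y$ be $r$-free, with $|Y|\ge\ell^2a$. With $\tilde O(T)$ calls, one can find $Y'\subseteq Y$ and $n\ge a$ such that $|Y\setminus Y'|\le2|Y|/\ell^2$ and, with high probability,*
$$Y'\text{ is }\frac{T}{200\ell n}\text{-clean},\qquad n\le a+8|E\cap Y'|.$$

*Proof.* Let $B$ be the witness. For $u\in[0,1]$, let $\Gamma_u$ be the random signed set of Definition 3.1, with both rates multiplied by $u$. For a signed set $Z$, define
$$\Phi(Z)=\int_0^1\Pr\{Z\cup\Gamma_u\text{ is feasible}\}\,du,\qquad D_Z(x,s)=\Phi(Z)-\Phi(Z\cup\{(x,s)\}).$$
Then $\Phi(\varnothing)\ge0.95$ and $D_Z\in[0,1]$. Both $\Phi(Z)$ and $D_Z$ vanish when $Z$ is infeasible.

For $X\sim\mathrm{Poisson}(\lambda)$ and bounded $\varphi$, we have $\frac{d}{d\lambda}\mathbb E\varphi(X)=\mathbb E[\varphi(X+1)-\varphi(X)]$. Use this to differentiate the integrand in $u$, and integrate over $[0,1]$. The integrand falls by at most $1$, so for *every* $Z$,
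$$\frac r{|Y|}\sum_{x\in Y}D_Z(x,1)+\frac ra\sum_{x\in Y\setminus B}D_Z(x,0)\le1. \tag{3}$$

*One pass.* Suppose $W\subseteq Y\setminus B$ and $|E\cap W|\le n$, where $n\ge a$. Put $\theta=T/(100\ell n)$, and give each point a counter, initially zero. For $t=1,\dots,T$, do the following.

1. Draw $u$ uniformly from $[0,1]$, and draw a sample $S_t$ of the current $W$ at rate $u\theta$.
2. Make a call on $S_t$, obtaining a signed set $Z$.
3. Add $\max_sD_Z(x,s)$ to the counter of each $x\in W$.
4. Delete from $W$ every point whose counter has reached $1$.

By (3) and $|Y|\ge a$, a round adds at most $|Y|/r$ to the counters in total, even when the call is wrong. So the pass deletes at most $T|Y|/r=|Y|/\ell^3$ points.

I claim that the surviving set is $\theta/2$-clean with high probability. Let $X_t(x)=D_{S_t^f}(x,\mathbb 1[x\in E])$ if $x$ is present at the start of round $t$, and $X_t(x)=0$ otherwise. If $S_t^f$ is feasible, the call is correct. If it is infeasible, $X_t(x)=0$. In both cases $X_t(x)$ is at most the counter's increment, so $\sum_tX_t(x)\le2$.

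Let $w_t(x)$ be the expectation of $X_t(x)$ given the earlier rounds. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{i\le t}(w_i(x)/2-X_i(x))$ is a supermartingale. Hence, except with probability $me^{2-\ell/2}$,
$$\sum_{t=1}^Tw_t(x)\le\ell\quad\text{for every }x. \tag{4}$$

Assume (4). Let $F_t(u)=\mathbb E\,\Phi(S^f)$, where $S$ is a sample at rate $u\theta$ of the set present in round $t$. The same differentiation gives $F_t(0)-F_t(1)=\theta\sum_xw_t(x)$. Points of sign $0$ contribute at most $a/r$ to $\sum_xw_t(x)$, by (3). There are at most $n$ points of sign $1$. Therefore
$$\frac1T\sum_tF_t(1)\ge0.95-\theta\Big(\frac ar+\frac{n\ell}T\Big)\ge0.93.$$

Now let $x$ be any surviving point. Given the earlier rounds, the expectation of $\Phi((S_t\cup\{x\})^f)$ is at least $F_t(1)-w_t(x)$. By (4) and $T\ge100\ell$, this is at least $0.92$ for some $t$. In that round, $(S_t\cup\{x\})^f$ is feasible with probability at least $0.92$, averaged over $u$. This probability is nonincreasing in $u$, so it is at least $0.84$ at $u=\frac12$. Restricting the sample to the surviving set only increases it. This proves the claim.

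*Choosing $n$.* Start with $W=Y\setminus B$ and $n=b$, and make a pass. If $n=a$, stop. Otherwise, use Lemma 3.3 to find the signs of a sample of $W$ at rate $\ell/n$, which takes $O(\ell^2)$ calls. If more than $\ell/4$ of its elements have sign $1$, stop. Otherwise halve $n$ and repeat.

By Chernoff bounds, with high probability we halve only when $|E\cap W|\le n/2$, and stop early only when $|E\cap W|\ge n/8$. There are at most $\ell$ passes. So at most $a+|Y|/\ell^2\le2|Y|/\ell^2$ points are removed. □

The algorithm alternates between Lemmas 3.2 and 3.4. Clean sets at one scale supply, cheaply, the probes needed at the next.

**Lemma 3.5.** *With high probability, at cost $\tilde O(\rho\min\{dG,\sqrt dR\})$, one can find $L\subseteq\Omega$ with $|L|\le\ell^8b$ such that, if $|A|\le a$, then $|(E\cap A)\setminus L|\le a/8$.*

*Proof.* It suffices to find a set of size at most $\ell^7b$ that misses at most $a/16$ points of $E\cap A$ in expectation. By Markov's inequality, the union of the sets from $\ell$ fresh runs then has the required property.

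For the bound involving $G$, apply Lemma 3.1 with $W=\Omega$ and $\mathcal Y=\mathcal A$, resolving each probe at cost $\tilde O(G)$.

For the bound involving $R$, I describe a step that halves any $\Omega_0\subseteq\Omega$ of size $N\ge\ell^7b$. Set
$$y=\frac N{\rho\ell^5},\qquad J=\max\{1,\lceil\log_4d\rceil\},\qquad T_j=100\ell\,2^j,\qquad r_j=\ell^3T_j.$$
Then $y\ge\ell^2a\ge400r_J^2$. For $j=1,\dots,J$, do the following.

1. Remove disjoint $r_j$-free sets of size at least $y$ from $\Omega_{j-1}$ for as long as possible. Call them *pieces*; there are at most $\rho\ell^5$. Let $W_j$ be the remainder.
2. Apply Lemma 3.1 to $W_j$, with the family given by Lemma 3.2. *Keep* the resulting set.
3. Apply Lemma 3.4 to every piece, and *keep* the deleted points. Let $\Omega_j$ be the union of the cleaned pieces.

Finally, apply Lemma 3.1 to $\Omega_J$ with $\mathcal Y=\mathcal A$, and keep the result. The output of the step is the set of kept points.

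Each level keeps at most $4N/\ell^2$ points, and the final application keeps at most $\ell^3b$. Since $J+1\le\ell$, the output has size at most $N/2$. Points are discarded only in applications of Lemma 3.1. So if $|A|\le a$, the expected loss from $E\cap A$ is at most $9a/\ell^2$.

It remains to count calls. Cleaning at level $j$ takes $\tilde O(\rho2^j)$ calls. The numbers $n$ returned for its pieces sum to at most $\rho\ell^5a+8b=\tilde O(b)$.

Any $s$ probes of a subset of $\Omega_j$ together form a sample at rate $s/b$, and this rate is at most $1$ for the values of $s$ used here. Apply Lemma 3.3 within each cleaned piece and sum over the pieces. All the signs are found with
$$\tilde O(\rho+s/2^j)\ \text{ calls.} \tag{5}$$

Step 2 at level $j$ needs $\tilde O(\rho4^j)$ probes of $W_j\subseteq\Omega_{j-1}$. For $j=1$, use one call per probe. For $j>1$, (5) gives $\tilde O(\rho2^j)$ calls. The final application needs $\tilde O(\rho d)$ probes of $\Omega_J$, hence $\tilde O(\rho\sqrt d)$ calls. Since $2^J\le2\sqrt d$, the whole step takes $\tilde O(\rho\sqrt d)$ calls.

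At most $\ell$ halving steps reduce $\Omega$ to size at most $\ell^7b$. The expected loss is at most $9a/\ell$, plus a negligible contribution from the failure events. This is below $a/16$. □

### 3.4 The General Bound

Once a small region has been found, we must compare concepts on it. Shattered sets are useful here, since no noise can make them infeasible. Let
$$\psi_h(x)=\mathbb 1[h(x)\ne f(x)]-\mathbb 1[g(x)\ne f(x)],\qquad\psi_h(S)=\sum_{x\in S}\psi_h(x).$$

**Lemma 3.6.** *For any set of points $\Delta$ and any $t>0$, at cost $\tilde O\big((1+|\Delta|^2/t^2)\min\{d\mu,R\}\big)$ one can, with high probability, estimate $\psi_h(\Delta)$ to within $t$ for all $h\in\mathcal C$ simultaneously.*

*Proof.* A shattered set can be labeled by one call, or one point at a time. So it costs at most $2\min\{R,d\mu\}$.

Let $K=\lceil C\ell^3(1+|\Delta|^2/t^2)\rceil$ and $S_0=\Delta$. In round $i=0,\dots,\ell-1$, remove from $S_i$, $K$ times in succession, a largest shattered subset of what remains. Label the removed points, and add $2^i\psi_h(x)$ to the estimate for each of them. Let $S_i'$ be the remainder, and let $S_{i+1}$ retain each of its points independently with probability $\frac12$.

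With high probability, $S_\ell=\varnothing$ and $|S_i|\le2^{1-i}|\Delta|+\ell$ for all $i$. The estimation error is then
$$\sum_i2^i\big(\psi_h(S_i')-2\psi_h(S_{i+1})\big).$$

The VC-dimension $v$ of $\mathcal C$ on $S_i'$ is at most $|S_i|/K$, because each removed set had size at least $v$. If $v=0$, every concept agrees with $g$ on $S_i'$, and term $i$ vanishes. Otherwise $|S_i|\ge K\ge2\ell$, so $2^i|S_i|\le4|\Delta|$. By Sauer's Lemma and Hoeffding's inequality, with high probability term $i$ has magnitude
$$O\big(2^i\sqrt{|S_i|v\ell}\big)=O\big(|\Delta|\sqrt{\ell/K}\big)$$
for all $h$. The $\ell$ terms sum to at most $t$ in magnitude. □

**Theorem 3.1.** *For every concept space $\mathcal C$ of VC-dimension $1\le d<\infty$, every sample-based cost function $c$, and all $\epsilon,\delta\in(0,\frac12]$ and $\eta\in[0,\frac12]$,*
$$\mathit{AgnosticCost}(\mathcal C,c,\eta,\epsilon,\delta)\le\tilde O\Big(k\min\{dG,\sqrt dR\}+k^2\min\{d\mu,R\}\Big).$$

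*Proof.* Call a classifier a *hybrid* if, for some $g,h,h_1,\dots,h_n\in\mathcal C$ with $n\le128/\epsilon$, it equals $h$ wherever some $h_i$ differs from $g$, and equals $g$ elsewhere. Hybrids include $\mathcal C$, and their growth function is at most $(m+1)^{O(d/\epsilon)}$. So with probability at least $1-\delta/2$, every hybrid's error rate on the pool is within $\epsilon/4$ of its true error rate. Assume this. Then $h^*$ makes at most $\nu=(\eta+\epsilon)m$ mistakes on the pool.

*Refinement.* Suppose $g$ and $b$ are as above, $t\ge\epsilon m/16$, and $b/t=2^I$ for an integer $I\ge1$. I show how to find a hybrid making at most $3t$ more mistakes than $h^*$.

Put $a_i=b/2^i$ and $\Delta_0=\varnothing$. For $i<I$, apply Lemma 3.5 with $a=a_i$ and with $\Omega$ the complement of $\Delta_i$, obtaining $L_i$. Starting from $\Delta=\Delta_i$, add $A_h$ to $\Delta$ for as long as some $h\in\mathcal C$ satisfies
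$$|A_h\setminus\Delta_i|\le a_i,\qquad|(A_h\cap L_i)\setminus\Delta|>a_i/8.$$
Let $\Delta_{i+1}$ be the result. There are at most $8|L_i|/a_i$ additions, contributing at most $8|L_i|$ points. So each $\Delta_i$ has size $\tilde O(b)$, and is a union of at most $8m/t\le128/\epsilon$ sets $A_h$. Moreover,
$$|A^*\setminus\Delta_i|\le a_i\quad\Longrightarrow\quad|(E\cap A^*)\setminus\Delta_{i+1}|\le a_i/4. \tag{6}$$

Consider the hybrid equal to $h^*$ on $\Delta_i$ and to $g$ elsewhere. Its number of mistakes exceeds that of $h^*$ by
$$2|(E\cap A^*)\setminus\Delta_i|-|A^*\setminus\Delta_i|.$$
The inequality $|A^*\setminus\Delta_i|\le a_i$ holds for $i=0$. If it holds for all $i\le I$, the excess at $i=I$ is at most $t$. Otherwise, (6) shows that the excess is negative at the first index where it fails.

Apply Lemma 3.6 to each $\Delta_i$, and choose the pair $(h,i)$ with the least estimate. The corresponding hybrid has excess at most $3t$. The cost of the refinement is the bound in the theorem with $b/t$ in place of $k$.

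*The algorithm.* Start with any $g\in\mathcal C$ and $b=m$. While $b>16\nu$, refine with $t=b/64$, and replace $g$ by the concept nearest on the pool to the resulting hybrid. By the triangle inequality, the new $g$ makes at most $3\nu+6t$ mistakes. Every point of $E\cup A^*$ is a mistake of $g$ or of $h^*$, so now $|E\cup A^*|\le4\nu+6t\le b/2$. Halve $b$ and continue.

After $O(\log\frac1\epsilon)$ iterations, $\nu\le b\le16\nu$. Refine once more, with $t\in[\epsilon m/16,\epsilon m/8]$, so that $b/t=O(k)$, and output the hybrid. Its true excess error is at most $3\epsilon/8+\epsilon/2$.

To make the cost bound hold on every run, abort whenever the next query would exceed it. For targets covered by Definition 2.1, this affects only the failure events already counted. □

**Corollary 3.1.** *Under the conditions of Theorem 3.1, the agnostic cost is $\tilde O\big(R(\sqrt d\,k+k^2)\big)$. This also holds with $R$ replaced by the noise-free PAC cost $\mathit{CostComplexity}(\mathcal C,c,\frac\epsilon{3d},\frac14)$ of [1].*

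*Proof.* The first statement is immediate. For the second, label a chunk by running the PAC learner on the uniform distribution over it, stopping if it would exceed its budget. A chunk has fewer than $3d/\epsilon$ examples. So if the chunk is feasible, the run labels it perfectly with probability at least $\frac34$. A plurality vote of $\ell$ runs is correct with high probability, which is all that the proofs require. □

## 4 A Matching Lower Bound

### 4.1 An Example: One Atom per Block

Let $\mathcal X=\{1,\dots,d\}\times\mathbb N\times\mathbb N$, where $\mathbb N=\{1,2,\dots\}$. Points $(i,j,z)$ with the same $i$ form a *block*, and those with the same $(i,j)$ form an *atom*. Let $\mathcal C$ consist of the indicators of unions of atoms, with at most one atom from each block. This class is intersection-closed and has VC-dimension $d$.

Fix numbers $0<\mu_0\le G_0\le R_0$. Allow the following queries on each $S\subseteq\mathcal U$, and give all others infinite cost.

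- A *membership query* returns one label, and costs $\mu_0/2$.
- A *positive* or *negative example query* returns a point of $S$ with the requested label, or reports that there is none. It costs $G_0/2$.
- A *fitting query* returns all of $f(S)$ if some concept agrees with $f$ on $S$, and otherwise reports that none does. It costs $R_0$.

One fitting query labels any noise-free pool, so $R\le R_0$. Clearly $\mu\le\mu_0$.

To see that $G\le G_0$, fix an assignment of answers. Let $\mathcal U_+$ be the set of points whose membership queries are answered $1$. Ask for a positive example in $\mathcal U\setminus\mathcal U_+$ and a negative example in $\mathcal U_+$. If both answers are "none", they determine the labeling. Otherwise one of these answers, together with one membership query, gives a contradiction.

### 4.2 The Cost of Learning the Example

**Theorem 4.1.** *Let $d\ge1$, $0<10^5\epsilon\le\eta\le1/(2\sqrt d)$ and $\delta\le\frac14$. Let $0<\mu_0\le G_0\le R_0$ with $G_0\le2\mu_0/\eta$. For the class and cost function of Section 4.1,*
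$$\mathit{AgnosticCost}(\mathcal C,c,\eta,\epsilon,\delta)\ge c_0\Big(k\min\{dG_0,\sqrt dR_0\}+k^2\min\{d\mu_0,R_0\}\Big),$$
*where $c_0>0$ is a universal constant.*

*Proof.* Fix a successful learner with budget $t$ and pool size $m$. The teacher answers example queries with the lexicographically first valid point. Let $M$ be sufficiently large in terms of $m,d,\epsilon$. I bound $t$ below by each term separately, using a random target.

*The first term.* Put $J=\lfloor1/(4\epsilon)\rfloor$, $p=\eta/1000$ and $q=10/J$. Then $q\le80\epsilon\le p$ and $q/p=O(1/k)$. Let $\mathcal D$ be uniform on the points with $j\le J$ and $z\le M$. Independently, make each of the $dJ$ atoms

- *solid*, with all labels $1$, with probability $q$;
- *mixed*, with independent fair labels, with probability $p-q$;
- *empty*, with all labels $0$, otherwise.

Let $h_0$ be the all-zero concept, and define
$$\mathrm{gain}(h)=dJ\big(\mathit{error}_{\mathcal D}(h_0,f)-\mathit{error}_{\mathcal D}(h,f)\big).$$
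The error rate of $h_0$ exceeds $\eta$ with probability at most $0.001$. A block lacks a solid atom with probability at most $e^{-10}$. So, except with probability $2e^{-10}$, some concept has gain at least $d/2$. Since $\epsilon dJ\le d/4$, the learner must satisfy
$$\Pr\{\mathrm{gain}(\hat h)\ge d/4\}\ge0.74. \tag{7}$$

Condition on the pool and on the learner's random bits. To *open* an atom is to expose its type and the labels of its pool points. For each query, open unopened atoms that meet the queried set, in lexicographic order, until the answer is determined. The types of the unopened atoms remain independent, with their original distribution.

A membership query opens at most one atom. A newly opened atom has a positive point in $S$ with probability at least $p/2$, and a negative point in $S$ with probability at least $\frac12$. So an example query opens at most $2/p$ atoms in expectation.

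A fitting query is settled as soon as two atoms of one block are found to have positive points in $S$. Let $n_i$ count the unopened atoms of block $i$ that meet $S$. Let $v_i=\min\{n_ip,4\}$, and let $\pi_i$ be the probability that the scan reaches block $i$.

Once in block $i$, the scan opens at most $v_i/p$ atoms in expectation. If $n_i\ge2$, it ends there with probability at least
$$\Pr\{\mathrm{Binomial}(n_i,p/2)\ge2\}=\Omega(v_i^2).$$
The scan ends only once, so $\sum_{i:n_i\ge2}\pi_iv_i^2=O(1)$. By the Cauchy–Schwarz inequality,
$$\sum_{i:n_i\ge2}\pi_iv_i\le\Big(d\sum_{i:n_i\ge2}\pi_iv_i^2\Big)^{1/2}=O(\sqrt d).$$
Blocks with $n_i\le1$ contribute at most $d\le\sqrt d/p$ atoms, using $\eta\le1/\sqrt d$. Thus a fitting query opens $O(\sqrt d/p)$ atoms in expectation.

Since $1/\mu_0\le1/(pG_0)$, every query opens $O(p^{-1}\max\{1/G_0,\sqrt d/R_0\})$ atoms per unit cost, in conditional expectation. Each newly opened atom is solid with probability $q$. So the expected number of solid atoms opened in the whole run is
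$$O\left(\frac{td}{k\min\{dG_0,\sqrt dR_0\}}\right).$$
Suppose $t$ is a small enough constant multiple of $k\min\{dG_0,\sqrt dR_0\}$ that this is at most $d/100$. The gain of $\hat h$ is a sum over atoms, which I bound in three groups.

- Each opened solid atom contributes at most $1$. Their total reaches $d/8$ with probability at most $0.08$.
- Opened empty atoms contribute at most $0$. In opened mixed atoms, pool points contribute at most $m/M$, and the other points contribute a sum with mean $0$ and variance at most $dJ/M$. For large $M$, this group reaches $d/8$ with probability at most $0.01$.
- Suppose $\hat h$ labels a fraction $\phi$ of an unopened atom positive. The atom contributes $-\phi$ if it is empty, and at most $\phi$ otherwise. The total is positive only if nonempty atoms hold more than half of $\sum\phi$. By Markov's inequality, this has probability at most $2p$.

Hence $\Pr\{\mathrm{gain}(\hat h)\ge d/4\}<0.1$, contradicting (7).

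*The second term.* Let $\mathcal D$ spread mass $\eta$ uniformly over the points $(i,1,z)$ with $z\le M$. Put the remaining mass on $(1,2,1)$, labeled $0$. Then $h_0$ always has error rate at most $\eta$.

Draw $\sigma\in\{-1,1\}^d$ uniformly, and put $\gamma=20\epsilon/\eta$. Label each $(i,1,z)$ positive independently with probability $\frac12+\sigma_i\gamma$. Let $\hat\sigma_i=1$ if $\hat h$ is positive on more than half of these $M$ points, and $\hat\sigma_i=-1$ otherwise.

Given $\sigma$ and the labeled pool, the labels outside the pool are independent of $\hat h$. Compare $\hat h$ with the concept that selects the atoms $(i,1)$ having $\sigma_i=1$. Up to a term that tends to zero in probability as $M\to\infty$, the excess error of $\hat h$ is at least
$$\frac{\eta\gamma}d\,|\{i:\hat\sigma_i\ne\sigma_i\}|=\frac{20\epsilon}d\,|\{i:\hat\sigma_i\ne\sigma_i\}|.$$
So with probability at least $0.74$, at most $d/10$ coordinates are wrong. The expected fraction of wrong coordinates is therefore below $0.35$. Fano's inequality, applied to each coordinate, gives mutual information $I(\sigma;\hat\sigma)=\Omega(d)$.

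Now answer each query by exposing labels one at a time. Each new label takes either value with probability at least $\frac14$. A membership query exposes at most one label, and an example query at most $4$ in expectation. A fitting query is settled once both labels appear within one atom, so it exposes at most $5d$ in expectation.

Given the past, each exposed label carries at most $4\gamma^2$ nats about $\sigma$. By the chain rule,
$$\Omega(d)\le I(\sigma;\hat\sigma)\le4\gamma^2t\max\Big\{\frac2{\mu_0},\frac8{G_0},\frac{5d}{R_0}\Big\}.$$
Since $G_0\ge\mu_0$, this gives $t=\Omega(k^2\min\{d\mu_0,R_0\})$. The larger of the two lower bounds is at least half their sum. □

Taking $\mu_0=G_0=R_0=1$ shows that Corollary 3.1 is optimal in this range, up to logarithmic factors.

**Corollary 4.1.** *For every $d\ge1$, there are an intersection-closed class of VC-dimension $d$ and a sample-based cost function under which any noise-free pool can be labeled at cost $1$. Yet for $0<10^5\epsilon\le\eta\le1/(2\sqrt d)$ and $\delta\le\frac14$, the agnostic cost is*
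$$\Omega\left(\sqrt d\,\frac\eta\epsilon+\frac{\eta^2}{\epsilon^2}\right).$$

## 5 Discussion and Open Problems

The additive form of the membership query bound in [3] might suggest a general bound $\tilde O(\mathrm{poly}(d)R+\mu dk^2)$. Theorem 4.1 rules this out. Fix $d$, and take $G_0=R_0=1$, $\mu_0=\eta$ and $\epsilon=\eta^{3/2}$. As $\eta\to0$, the suggested bound is polylogarithmic in $1/\eta$, while the true cost is $\Omega(\eta^{-1/2})$.

I have proved optimality only for $10^5\epsilon\le\eta\le1/(2\sqrt d)$, and some restriction is needed at each end. When $\eta=0$, cost $\tilde O(R)$ suffices by [1]. When $\eta$ is a constant, Lemma 3.6 applied to the whole pool gives $\tilde O(Rk^2)$, with no factor $\sqrt d$. The transitions to these two regimes remain to be determined, as do the logarithmic factors.

The lower bound covers learners that must output a member of $\mathcal C$, but the algorithm of Section 3 outputs a hybrid. Does requiring proper output raise the cost of noise by a polynomial factor? It would also be interesting to know whether the learner can do without the bound $\eta$, and whether free sets can be found efficiently for natural concept spaces.
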